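\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assum}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ini}{\mathrm{ini}}
\newcommand{\rd}{\,\mathrm{d}}
\DeclareMathOperator{\supp}{supp}

\title{A Short Proof of Global Convergence for Mean-Field ResNets\\ with Homogeneous Activation Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ding, Chen, Li, and Wright proved that a large ResNet with a $2$-homogeneous or partially $1$-homogeneous activation function, trained by gradient flow on a large sample, reaches a small population loss. Their hypotheses are that the mean-field dynamics converges, that its initial support separates the parameter space, and that a regular-value condition holds. We give a short, self-contained proof of this theorem. One argument treats both kinds of homogeneity. Its main step is to place a single ray in the escape region at a late time and pull it back to time zero, where it must cross the initial support. This removes both the propagation of separation and the case analysis that the original proof needs to bring mass into the escape region. Finite depth, width, and sample size are then handled by one coupling, with no intermediate models.
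\end{abstract}

\noindent\textbf{Keywords:} ResNet, mean-field limit, gradient flow, global convergence, generalization.

\section{Introduction}

A residual network (ResNet) is trained by minimizing a nonconvex function of its weights, so gradient descent could in principle stall at a poor configuration. \citet{DCLW} gave conditions under which this does not happen for deep and wide networks with a homogeneous activation function. The purpose of this paper is to prove their theorem by a simpler route.

To describe the problem, let inputs $x\in\RR^d$ have law $\zeta$ and labels $y(x)\in\RR$. A ResNet of depth $L$ and width $M$ has weights $\Theta=(\theta_{l,m})$, with $\theta_{l,m}\in\RR^k$, and computes
\begin{equation}\label{eq:net}
z_0=x,\qquad z_{l+1}=z_l+\frac1{LM}\sum_{m=1}^M f(z_l,\theta_{l,m}),\qquad l=0,\dots,L-1.
\end{equation}
For a given readout $g:\RR^d\to\RR$, its population loss is
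\[
\cE(\Theta)=\frac12\int\big(g(z_L(x;\Theta))-y(x)\big)^2\rd\zeta(x).
\]
The training loss $\cE_N$ is obtained by replacing $\zeta$ with the empirical measure $\zeta_N$ of $N$ independent samples $x_1,\dots,x_N$. The weights evolve in the training time $s$ by
\begin{equation}\label{eq:train}
\dot\Theta(s)=-LM\,\nabla\cE_N(\Theta(s)).
\end{equation}
In the mean-field limit, layer $l$ becomes a depth $t=l/L\in[0,1]$, and its weights become a probability measure $\rho_s(t)$ that solves a gradient-flow PDE. We prove three statements.
\begin{itemize}
\item At each training time, the output of the trained network is within $O(L^{-1}+M^{-1/2}+N^{-1/2})$ of the mean-field output, with high probability (Theorem~\ref{thm:approx}).
\item Under the separation and regular-value conditions of \citet{DCLW}, a long-time limit of the PDE has zero loss (Theorem~\ref{thm:global}). This contains both of their global convergence theorems.
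\item Consequently $\cE(\Theta(s))\le\epsilon$ with probability at least $1-\eta$, once $s$ is large, $M,N>C(s)/(\epsilon^2\eta)$, and $L>C(s)/\epsilon$ (Theorem~\ref{thm:main}). This is their main theorem.
\end{itemize}
Apart from textbook analysis and probability, the only outside result we use is the solution of a linear continuity equation by characteristics.

Section~\ref{sec:related} compares the proof with earlier ones, and Section~\ref{sec:assum} lists the assumptions. Sections~\ref{sec:approx}, \ref{sec:global}, and~\ref{sec:main} treat the three statements in turn. The appendices contain the remaining proofs in full.

\section{Related Work and Perspectives}\label{sec:related}

The mean-field description of training was developed for two-layer networks by \citet{CB} and \citet{MMN}, among others. It was extended to ResNets by \citet{Lu} and \citet{DCLW0}; see also \citet{BPV}. For deep models the loss is not convex in the measure, and universal approximation takes the place of convexity \citep{Lu,NP,DCLW0}. Our Proposition~\ref{prop:zero} is a condensed form of that argument as given by \citet{DCLW}.

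The mechanism that excludes bad limits is due to \citet{CB}. If the limit is not optimal, a sublevel set of its first variation defines an escape region, in which particles are trapped and driven to infinity. \citet{BC} give a short version in polar coordinates for shallow $2$-homogeneous models, and in that case our argument is essentially theirs. For partially $1$-homogeneous models, \citet{PPP} corrected the construction on unbounded domains. The conditions at infinity in Theorem~\ref{thm:global}, and the bound~\eqref{eq:weighted} derived from them, come from their work through \citet{DCLW}.

One must also show that some mass enters the escape region. This is immediate for initializations with full support, which \citet{PPP} assume. With separation alone it is the longest part of the global convergence proof of \citet{DCLW}. They show that separation persists in time, once for each kind of homogeneity. In the partially $1$-homogeneous case they then select a particle of the support and follow it forward. This takes three separate arguments, depending on the geometry of the sublevel set, each with its own stopping times and drift estimates (their Appendix~D.3). Our proof starts inside the escape region and runs backward, so it needs no estimate on the drift of the inner weights and no information on that geometry. Its two ingredients appear in auxiliary roles in their paper: paths are pulled back in the separation lemmas, and backward invariance gives an a priori bound in the first of the three cases. Our observation is that, applied to one ray at a late time, they complete the whole step.

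For the passage to finite networks, \citet{DCLW} use two intermediate models: a network of infinite depth and finite width, and the PDE for the empirical loss. This leads to three stability estimates, two of which are worked out in \citet{thesis}. We compare \eqref{eq:train} directly with the population PDE, using the classical coupling of \citet{Sz}. A direct coupling in depth and width was used by \citet{Chizat}, who obtains the sharper error $O(L^{-1}+(LM)^{-1/2})$ for independently initialized layers, a fixed training set, and finitely many gradient steps. We claim no novelty for the coupling method.

\section{Assumptions and Notation}\label{sec:assum}

We write $B_r$ for the closed ball of radius $r$ about the origin of $\RR^d$, and set $t_l=l/L$ and $\underline t=\lfloor Lt\rfloor/L$. Let $\mathcal P^2$ be the space of probability measures on $\RR^k$ with finite second moment, with the Wasserstein distance $W_2$. Let $\cC=C([0,1];\mathcal P^2)$, with the distance $\sup_tW_2(\rho(t),\rho'(t))$. The following assumptions all hold in the setting of \citet{DCLW}.

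\begin{assum}[Activation]\label{as:f}
The function $f:\RR^d\times\RR^k\to\RR^d$ is $C^1$ and satisfies
\begin{equation}\label{eq:growth}
|f(z,\theta)|\le C_1(1+|\theta|^2)(1+|z|).
\end{equation}
It is universal: for every $r$, the functions $\int f(\cdot,\theta)\rd\nu(\theta)$ with $\nu\in\mathcal P^2$ are dense in $C(B_r;\RR^d)$. One of the following holds.
\begin{itemize}
\item[(H1)] \emph{Partial $1$-homogeneity.} With $\theta=(a,w)\in\RR\times\RR^{k-1}$, we have $f(z,\theta)=a\widehat f(z,w)$, where $\widehat f$ and $\nabla\widehat f$ are bounded and Lipschitz on $B_r\times\RR^{k-1}$ for every $r$.
\item[(H2)] \emph{$2$-homogeneity.} We have $f(z,\lambda\theta)=\lambda^2f(z,\theta)$ for $\lambda>0$, and $\nabla f$ is locally Lipschitz.
\end{itemize}
\end{assum}

Put $\theta_{[1]}=a$ under (H1) and $\theta_{[1]}=\theta$ under (H2), and let $Q_r=\{\theta:|\theta_{[1]}|\le r\}$.

\begin{assum}[Data]\label{as:data}
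The measure $\zeta$ is supported in $B_R$, and $y$ is continuous. The functions $g$ and $\nabla g$ are Lipschitz, and $\nabla g$ vanishes nowhere.
\end{assum}

\begin{assum}[Initialization]\label{as:ini}
The path $\rho_\ini\in\cC$ is supported in $Q_{R'}$ at every depth. There are a continuous process with $\theta(t)\sim\rho_\ini(t)$ and a constant $K>0$ such that, for all $L,M$ and for independent copies $\theta_1,\dots,\theta_M$ of the process, each of the inequalities
\begin{equation}\label{eq:admissible}
\sup_t\frac1M\sum_m|\theta_m(t)|^2\le K,\qquad
\frac1M\sum_m\int_0^1|\theta_m(t)-\theta_m(\underline t)|^2\rd t\le\frac K{L^2}
\end{equation}
fails with probability at most $K/M$. For each $l$, the weights $\theta_{l,1}(0),\dots,\theta_{l,M}(0)$ are independent with law $\rho_\ini(t_l)$. The sample is independent of $\Theta(0)$.
\end{assum}

Condition~\eqref{eq:admissible} is what \citet{DCLW} call limit-admissibility. We allow any dependence between layers, so both independent layers and the choice $\theta_{l,m}(0)=\theta_m(t_l)$ are covered. All constants may depend on the fixed functions $f,g,y$.

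\section{From the Finite ResNet to the Gradient Flow}\label{sec:approx}

For $\rho\in\cC$ let $F_\rho(z,t)=\int f(z,\theta)\,\rho(\mathrm d\theta,t)$. The state $Z_\rho(t;x)$ and the adjoint $P_\rho(t;x)$ solve
\begin{equation}\label{eq:ZP}
\begin{aligned}
\partial_tZ&=F_\rho(Z,t),& Z(0)&=x,\\
\partial_tP&=-\partial_zF_\rho(Z,t)^\top P,\qquad& P(1)&=\big(g(Z(1))-y(x)\big)\nabla g(Z(1)).
\end{aligned}
\end{equation}
The mean-field loss and its first variation $V_\rho=\delta E/\delta\rho$ are
\[
E(\rho)=\frac12\int\big(g(Z_\rho(1;x))-y(x)\big)^2\rd\zeta(x),\qquad
V_\rho(\theta,t)=\int P_\rho(t;x)\cdot f(Z_\rho(t;x),\theta)\rd\zeta(x).
\]
The gradient-flow PDE is
\begin{equation}\label{eq:pde}
\partial_s\rho_s=\nabla_\theta\cdot\big(\rho_s\nabla_\theta V_{\rho_s}\big),\qquad\rho_0=\rho_\ini.
\end{equation}
A \emph{solution} is a continuous map $s\mapsto\rho_s$ from $[0,\infty)$ to $\cC$ that satisfies \eqref{eq:pde} in the sense of distributions for each $t$. The main theorem takes a convergent solution as its hypothesis. Our arguments apply to any solution, so they use neither existence nor uniqueness for \eqref{eq:pde}. We abbreviate $Z_{\rho_s}$, $P_{\rho_s}$, $F_{\rho_s}$, $V_{\rho_s}$ to $Z_s$, $P_s$, $F_s$, $V_s$.

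\begin{theorem}\label{thm:approx}
Let Assumptions~\ref{as:f}--\ref{as:ini} hold, let $\rho$ solve \eqref{eq:pde}, and let $\Theta$ solve \eqref{eq:train}. For every $S>0$ there is $C=C(S,R,R',K)$ such that, for all $s\le S$, $\delta\in(0,1]$, all $L,M,N$, and every probability measure $\mu$ on $B_R$,
\[
\PP\Big(\big\|z_L(\cdot\,;\Theta(s))-Z_s(1;\cdot)\big\|_{L^2(\mu)}>\frac CL+\delta\Big)\le\frac C{\delta^2}\Big(\frac1M+\frac1N\Big).
\]
The value $N=\infty$, meaning $\zeta_N=\zeta$, is allowed.
\end{theorem}

The proof is in Appendix~\ref{app:approx}. We move the initial weights along the characteristics of \eqref{eq:pde}. The resulting particles satisfy the equations of the finite network up to one Euler error and two sampling errors, and Gr\"onwall's inequality absorbs all three together. Both sampling errors are evaluated along the deterministic population flow, so each is an average of independent terms.

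\section{Convergence to the Global Minimizer}\label{sec:global}

\subsection{A criterion for zero loss}

A positive loss forces the first variation to be negative somewhere, at every depth. The proof is in Appendix~\ref{app:zero}.

\begin{proposition}\label{prop:zero}
Let Assumptions~\ref{as:f} and~\ref{as:data} hold, and let $\rho\in\cC$. If $V_\rho(\cdot,t_0)\ge0$ on $\RR^k$ for some $t_0$, then $E(\rho)=0$.
\end{proposition}

\subsection{Common coordinates for the two homogeneous cases}

Let $\rho$ solve \eqref{eq:pde}, suppose that $\rho_s\to\rho_\infty$ in $\cC$, and fix a depth $t_0$. We describe $\theta$ by a size $a\in\RR$ and a position $w\in\Omega$, and define $\kappa$ and $h_s$, for $0\le s\le\infty$, as follows:
\[
\begin{array}{lllll}
\text{(H1):}\quad&\theta=(a,w),\quad&\Omega=\RR^{k-1},\quad&\kappa(a)=a,\quad&V_s(\theta,t_0)=a\,h_s(w);\\[3pt]
\text{(H2):}&\theta=e^{2a}w,&\Omega=\Sph^{k-1},&\kappa(a)=1,&V_s(\theta,t_0)=|\theta|^2h_s(w).
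\end{array}
\]
Gradients of $h_s$ are taken on $\Omega$. In both cases the characteristic equation $\dot\theta=-\nabla_\theta V_s(\theta,t_0)$ becomes
\begin{equation}\label{eq:char}
\dot a=-h_s(w),\qquad\dot w=-\kappa(a)\nabla h_s(w).
\end{equation}
Under (H2) this follows from $\dot\theta=|\theta|(2\dot aw+\dot w)$ and $\nabla_\theta V_s=|\theta|(2h_sw+\nabla h_s)$. The coordinates then omit the origin, which is a fixed point that no other characteristic reaches. Lemma~\ref{lem:cont} in Appendix~\ref{app:reg} shows that
\begin{equation}\label{eq:hconv}
\bar h:=\sup_{s\ge0}\|h_s\|_\infty<\infty,\qquad h_s\to h_\infty\ \text{ and }\ \nabla h_s\to\nabla h_\infty\ \text{ uniformly on }\Omega.
\end{equation}

\subsection{Zero loss at the limit}

A number $c$ is a \emph{regular value} of a function if the gradient vanishes nowhere on the level set at $c$. It is \emph{attained} if that level set is nonempty.

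\begin{theorem}\label{thm:global}
Let Assumptions~\ref{as:f} and~\ref{as:data} hold, and let $\rho$ be a solution of \eqref{eq:pde} with $\rho_s\to\rho_\infty$ in $\cC$. Then $E(\rho_\infty)=0$, provided that both conditions below hold at some depth $t_0$.
\begin{itemize}
\item \emph{Separation.} There are $a_-<a_+$ such that every continuous path in $\RR\times\Omega$ from $\{a=a_-\}$ to $\{a=a_+\}$ meets $\supp\rho_\ini(t_0)$.
\item \emph{Regular values.} Either $h_\infty$ is constant, or the following holds. Under \textup{(H2)}, the attained regular values of $h_\infty$ are dense in its range. Under \textup{(H1)}, $h_\infty$ has an attained regular value $c\ne0$, and if $\{h_\infty=c\}$ is unbounded, then $k\ge3$ and
\begin{itemize}
\item[\textup{(a)}] $h_\infty(r\varphi)\to H_\infty(\varphi)$ and $r\nabla h_\infty(r\varphi)\to G_\infty(\varphi)$ as $r\to\infty$, uniformly in $\varphi\in\Sph^{k-2}$, where $G_\infty$ is continuous, $H_\infty$ is $C^1$, and $c$ is a regular value of $H_\infty$;
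\item[\textup{(b)}] $\sup_w(1+|w|)\,|\nabla h_s(w)-\nabla h_\infty(w)|\to0$ as $s\to\infty$.
\end{itemize}
\end{itemize}
\end{theorem}

\begin{remark}
The sets $\{a=a_\pm\}$ are two spheres under (H2) and two hyperplanes under (H1). The second condition follows from the Sard-type condition and from the escape-regularity conditions of \citet[Sections~5.2 and~5.3]{DCLW}, respectively. Thus Theorem~\ref{thm:global} contains the theorems of both of those sections.
\end{remark}

The regular-value condition serves only to produce a level of $h_\infty$ that particles cross in one direction. Call a number $c<0$ a \emph{barrier} if $\{h_\infty<c\}$ is nonempty and, for all large $s$,
\begin{equation}\label{eq:barrier}
\nabla h_s\cdot\nabla h_\infty>0\quad\text{on }\{h_\infty=c\}.
\end{equation}

\begin{proposition}\label{prop:escape}
Let Assumptions~\ref{as:f} and~\ref{as:data} hold, and let $\rho$ be a solution of \eqref{eq:pde} with $\rho_s\to\rho_\infty$ in $\cC$. If the separation condition holds at $t_0$, there is no barrier.
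\end{proposition}

The proof is in Appendix~\ref{app:escape}; here is the idea under (H1). Suppose that $c$ is a barrier and $h_\infty(w_*)<c$. Every particle on the ray $(0,\infty)\times\{w_*\}$ at a late time $T$ goes to infinity. Now run the ray backward. At its endpoint $a$ turns negative, and this change of sign cancels the reversal of time in the equation for $w$. The barrier therefore confines the endpoint in the past as well, and its coordinate $a$ decreases at a definite rate. For large $T$, the ray pulled back to time $0$ stretches from below $a_-$ to above $a_+$, so it meets the initial support. Positive mass then escapes, which convergence forbids.

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Suppose that $E(\rho_\infty)>0$. We find a barrier, contradicting Proposition~\ref{prop:escape}. By Proposition~\ref{prop:zero}, $\min h_\infty<0$ under (H2), and $h_\infty\not\equiv0$ under (H1). Under (H1), the reflection $(a,\widehat f)\mapsto(-a,-\widehat f)$ preserves the dynamics and the hypotheses and replaces $h_s$ by $-h_s$, so we may choose the sign of $h_\infty$.

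If $h_\infty$ is constant, we may thus take it to be negative. Then $c=h_\infty/2$ is a barrier, since its level set is empty.

Otherwise the hypothesis supplies an attained regular value $c$, which we may take to be negative. The set $\{h_\infty<c\}$ is then nonempty. For \eqref{eq:barrier} it suffices that $|\nabla h_s-\nabla h_\infty|<|\nabla h_\infty|$ on $\{h_\infty=c\}$ for large $s$. If the level set is bounded, this follows from \eqref{eq:hconv} and compactness. If it is unbounded, it follows from (b) and
\begin{equation}\label{eq:weighted}
\inf_{\{h_\infty=c\}}(1+|w|)\,|\nabla h_\infty(w)|>0.
\end{equation}
To prove \eqref{eq:weighted}, suppose that the expression tends to $0$ along points $w_n$ of the level set. Since $c$ is regular, $|w_n|\to\infty$, and we may assume $w_n/|w_n|\to\varphi$. By (a), $H_\infty(\varphi)=c$ and $G_\infty(\varphi)=0$. The spherical gradient of $h_\infty(r\,\cdot)$ is the tangential part of $r\nabla h_\infty(r\,\cdot)$, so by uniform convergence $\nabla H_\infty$ is the tangential part of $G_\infty$. Hence $\nabla H_\infty(\varphi)=0$, contrary to (a).
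\end{proof}

\section{Generalization of the Trained ResNet}\label{sec:main}

We now obtain the main theorem of \citet[Section~6]{DCLW}. The case $N=\infty$ is the theorem of their Section~5.4.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:ini} and the hypotheses of Theorem~\ref{thm:global} hold, and let $\Theta$ solve \eqref{eq:train}. There are constants $C_0(\epsilon)$, depending on the flow $\rho$ and on $\epsilon$, and $C(s)$, depending on $\rho_\ini$, $R$, and $s$, with the following property. For all $\epsilon,\eta>0$, if
\[
s>C_0(\epsilon),\qquad M>\frac{C(s)}{\epsilon^2\eta},\qquad L>\frac{C(s)}\epsilon,\qquad N>\frac{C(s)}{\epsilon^2\eta},
\]
then $\PP\big(\cE(\Theta(s))\le\epsilon\big)\ge1-\eta$. For $\epsilon\le1$, the size conditions may be weakened to $M,N>C(s)/(\epsilon\eta)$ and $L>C(s)/\sqrt\epsilon$.
\end{theorem}

\begin{proof}
First let $\epsilon\le1$. By Theorem~\ref{thm:global} and the continuity of $E$ (Lemma~\ref{lem:cont}), there is $C_0(\epsilon)$ such that $E(\rho_s)\le\epsilon/4$ for $s>C_0(\epsilon)$. If $\Lambda\ge1$ is a Lipschitz constant of $g$, then
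\[
\cE(\Theta(s))\le2E(\rho_s)+\Lambda^2\big\|z_L(\cdot\,;\Theta(s))-Z_s(1;\cdot)\big\|^2_{L^2(\zeta)}.
\]
Apply Theorem~\ref{thm:approx} with $S=s$, $\mu=\zeta$, and $\delta=\sqrt\epsilon/(4\Lambda)$, and put $C(s)=32\Lambda^2C$. The weaker size conditions give $C/L\le\delta$ and a failure probability of at most $\eta$. Outside the failure event, $\cE(\Theta(s))\le\epsilon/2+4\Lambda^2\delta^2<\epsilon$.

To include $\epsilon>1$, set $C_0(\epsilon)=\max\{C_0(1),\epsilon\}$ and multiply $C(s)$ by $(1+s)^2$. Since $s>\epsilon$, the stated conditions then imply those just used for $\epsilon=1$.
\end{proof}

As in \citet{DCLW}, convergence of $\rho_s$ is a hypothesis, and $C_0$ is not quantified. Since $C(s)$ grows with $s$, the better powers of $\epsilon$ are an improvement only at a fixed training time.

\appendix

\section{Regularity Estimates}\label{app:reg}

Let $z,z'\in B_r$ and $\lambda=1+|\theta|+|\theta'|$, and let $u$ stand for $f$ or $\partial_zf$. Then
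\begin{gather}
|u(z,\theta)|\le C_r(1+|\theta|^2),\qquad|u(z,\theta)-u(z',\theta')|\le C_r\big(\lambda^2|z-z'|+\lambda|\theta-\theta'|\big),\label{eq:f1}\\
|\partial_\theta f(z,\theta)|\le C_r(1+|\theta_{[1]}|),\qquad f\text{ and }\nabla f\text{ are bounded and Lipschitz on }B_r\times Q_r.\label{eq:f2}
\end{gather}
Under (H1) these are read off from $f=a\widehat f$. Under (H2) they follow from local Lipschitz continuity by scaling $\theta$ and $\theta'$ into the unit ball, because $u$ is $2$-homogeneous and $\partial_\theta f$ is $1$-homogeneous in $\theta$.

\begin{lemma}\label{lem:cont}
Let Assumptions~\ref{as:f} and~\ref{as:data} hold. For $\rho\in\cC$, the functions $Z_\rho$ and $P_\rho$ are well defined and continuous on $[0,1]\times B_R$. They are bounded in terms of $R$ and any upper bound for $\cL(\rho)=\int_0^1\!\int|\theta|^2\rho(\mathrm d\theta,t)\rd t$, and they depend continuously on $\rho$ in the uniform norm. In particular $E$ is continuous, and \eqref{eq:hconv} holds for every convergent solution of \eqref{eq:pde}.
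\end{lemma}

\begin{proof}
Integrate the second bound in \eqref{eq:f1} against an optimal coupling and use the Cauchy--Schwarz inequality. This shows that $\int u(z,\theta)\rd\nu(\theta)$ is Lipschitz in $(z,\nu)$ on bounded subsets of $\RR^d\times\mathcal P^2$. So $F_\rho$ and $\partial_zF_\rho$ are continuous in $(z,t)$ and, uniformly in $t$, locally Lipschitz in $(z,\rho)$. With $\sigma(t)=1+\int|\theta|^2\rho(\mathrm d\theta,t)$, we also have $|F_\rho|\le C_1\sigma(t)(1+|z|)$ by \eqref{eq:growth}, and $|\partial_zF_\rho|\le C_r\sigma(t)$ on $B_r$. Gr\"onwall's inequality gives the bounds and the continuous dependence, first for $Z_\rho$ and then for $P_\rho$.

Along a convergent solution, $Z_s$ and $P_s$ are therefore uniformly bounded and converge uniformly. Since $h_s$ is the restriction of $V_s(\cdot,t_0)$ to $\{1\}\times\RR^{k-1}$ or to $\Sph^{k-1}$, both subsets of $Q_1$, \eqref{eq:hconv} follows from \eqref{eq:f2}.
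\end{proof}

Let $\rho$ solve \eqref{eq:pde}. Its velocity field
\begin{equation}\label{eq:v}
v_s(\theta,t)=-\nabla_\theta V_s(\theta,t)=-\int\partial_\theta f(Z_s(t;x),\theta)^\top P_s(t;x)\rd\zeta(x)
\end{equation}
is continuous. For $s$ in a bounded interval, it is bounded by $C(1+|\theta_{[1]}|)$ and uniformly Lipschitz in $\theta$ on each $Q_r$. So for each $t$ it generates homeomorphisms $\Phi^t_s$ of $\RR^k$, with $\Phi_0^t=\mathrm{id}$ and $\partial_s\Phi_s^t=v_s(\Phi_s^t,t)$.

We use the following standard fact \citep[Proposition~8.1.8]{AGS}. Let a weakly continuous curve of probability measures $(\nu_s)_{0\le s\le S}$ solve $\partial_s\nu_s+\nabla\cdot(v_s\nu_s)=0$. Suppose that $\int_0^S\!\int|v_s|\rd\nu_s\rd s<\infty$ and that $v_s$ is bounded and Lipschitz on compact sets, uniformly in $s$. Then $\nu_s$ is the image of $\nu_0$ under the flow of $v$. In our setting this gives
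\begin{equation}\label{eq:push}
\rho_s(t)=(\Phi_s^t)_\#\rho_\ini(t).
\end{equation}

\section{Proof of Theorem~\ref{thm:approx}}\label{app:approx}

Assumptions~\ref{as:f}--\ref{as:ini} are in force. By the chain rule, \eqref{eq:train} reads
\begin{equation}\label{eq:back}
\dot\theta_{l,m}=-\int\partial_\theta f(z_l,\theta_{l,m})^\top p_{l+1}\rd\zeta_N,\qquad
p_l=p_{l+1}+\frac1{LM}\sum_m\partial_zf(z_l,\theta_{l,m})^\top p_{l+1},
\end{equation}
with $p_L=(g(z_L)-y)\nabla g(z_L)$. Put $\cL(\Theta)=\frac1{LM}\sum_{l,m}|\theta_{l,m}|^2$, and let $\cG$ be the event $\cL(\Theta(0))\le2K$.

\subsection{A priori bounds}

\begin{lemma}\label{lem:ini}
We have $\cL(\rho_\ini)\le K$, $\int_0^1W_2(\rho_\ini(t),\rho_\ini(\underline t))\rd t\le\sqrt K/L$, and $\PP(\cG^c)\le4K/M$.
\end{lemma}

\begin{proof}
Let $M\to\infty$ in \eqref{eq:admissible}. The law of large numbers gives $\EE|\theta(t)|^2\le K$ and $\EE\int_0^1|\theta(t)-\theta(\underline t)|^2\rd t\le K/L^2$, which imply the first two claims.

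For the third we may assume $M\ge2K$. Fix $l$, and let $X_l=\frac1M\sum_m|\theta_{l,m}(0)|^2$ and $\pi_j=\PP(X_l>jK)$. If one of $j$ independent copies of $X_l$ exceeds $jK$, their mean exceeds $K$. So \eqref{eq:admissible}, with $jM$ in place of $M$, gives
\[
\frac{j\pi_j}{1+j\pi_j}\le1-(1-\pi_j)^j\le\frac K{jM}\le\frac12,\qquad\text{whence}\quad\pi_j\le\frac{2K}{j^2M}.
\]
Thus $\EE(X_l-K)_+\le K\sum_{j\ge1}\pi_j\le4K^2/M$. On $\cG^c$ we have $\frac1L\sum_l(X_l-K)_+>K$, and Markov's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:bounds}
Equation~\eqref{eq:train} has a unique global solution. There is $r=r(S,R,R',K)$ such that, for $s\le S$ and $x\in B_R$, we have $Z_s,P_s\in B_r$ and $\Phi_s^t(Q_{R'})\subset Q_r$, and on $\cG$ also $z_l,p_l\in B_r$ and $\theta_{l,m}(s)\in Q_r$.
\end{lemma}

\begin{proof}
In both systems the loss decreases at a rate equal to the mean square speed:
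\begin{equation}\label{eq:energy}
\frac{\mathrm d}{\mathrm ds}\cE_N(\Theta(s))=-\frac1{LM}\sum_{l,m}|\dot\theta_{l,m}|^2,\qquad
\frac{\mathrm d}{\mathrm ds}E(\rho_s)=-\int_0^1\!\!\int|v_s|^2\rho_s(\mathrm d\theta,t)\rd t.
\end{equation}
The first identity follows from \eqref{eq:train}. For the second, \eqref{eq:push} shows that $F_s$ has the continuous derivative $\partial_sF_s=\int\partial_\theta f\,v_s\,\rho_s(\mathrm d\theta,t)$. Hence $Z_s$ is $C^1$ in $s$, and differentiating the state equation in \eqref{eq:ZP} gives $\partial_t(P_s\cdot\partial_sZ_s)=P_s\cdot(\partial_sF_s)(Z_s,t)$. Now integrate in $t$ and $x$ and use \eqref{eq:v}.

By \eqref{eq:energy} and the Cauchy--Schwarz inequality,
\[
\sqrt{\cL(\Theta(s))}\le\sqrt{\cL(\Theta(0))}+\sqrt{s\,\cE_N(\Theta(0))},\qquad
\sqrt{\cL(\rho_s)}\le\sqrt{\cL(\rho_\ini)}+\sqrt{s\,E(\rho_\ini)}.
\]
The right side of \eqref{eq:train} is locally Lipschitz, so the first bound gives a unique global solution.

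In both systems the states, the adjoints, and the loss are bounded in terms of $\cL$. For $\rho$ this is Lemma~\ref{lem:cont}. For $\Theta$ it follows in the same way from \eqref{eq:growth}, \eqref{eq:f1}, and the discrete Gr\"onwall inequality. We apply this first at time $0$, where $\cL\le2K$, to bound the initial loss. The last display then bounds $\cL$ on $[0,S]$, and with it the states and adjoints. By \eqref{eq:f2}, every particle of either system now satisfies $|\dot\theta|\le C(1+|\theta_{[1]}|)$, and Gr\"onwall's inequality bounds $\theta_{[1]}$.
\end{proof}

\subsection{The coupling}

Below, $s\le S$, and $C$ denotes constants that depend on $S,R,R',K$. The right sides of the state, adjoint, and weight equations are averages of components of the single map
\[
\Psi(z,p,\theta)=\big(f(z,\theta),\ \partial_zf(z,\theta)^\top p,\ \partial_\theta f(z,\theta)^\top p\big).
\]
By \eqref{eq:f2}, $\Psi$ is bounded and Lipschitz on $B_r\times B_r\times Q_r$, with $r$ from Lemma~\ref{lem:bounds}. Write
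\[
Z^l=Z_s(t_l;x),\qquad P^l=P_s(t_l;x),\qquad\bar\theta_{l,m}=\Phi_s^{t_l}(\theta_{l,m}(0)).
\]
Define the weight error and the two sampling errors by
\begin{align*}
D_l(s)&=\frac1M\sum_m|\theta_{l,m}-\bar\theta_{l,m}|,\\
\xi_l(s,x)&=\Big|\frac1M\sum_m\Psi(Z^l,P^{l+1},\bar\theta_{l,m})-\int\Psi(Z^l,P^{l+1},\theta)\,\rho_s(\mathrm d\theta,t_l)\Big|,\\
\chi_{l,m}(s)&=\Big|\int\Psi(Z^l,P^{l+1},\bar\theta_{l,m})\rd(\zeta_N-\zeta)(x)\Big|.
\end{align*}
Let $D$, $\xi$, $\chi$ be their averages over the indices.

\medskip
\noindent\emph{Step 1: Regularity in depth.}
Since $\Psi$ is bounded, $Z_s$ and $P_s$ are $C$-Lipschitz in $t$. So $v_s$ is $C$-Lipschitz on $Q_r\times[0,1]$, and Gr\"onwall's inequality gives
\[
|\Phi_s^t(\theta)-\Phi_s^{t'}(\theta')|\le C(|\theta-\theta'|+|t-t'|)\qquad\text{for }\theta,\theta'\in Q_{R'}.
\]
By \eqref{eq:push} and Lemma~\ref{lem:ini}, the numbers $\omega_l=L\int_{t_l}^{t_{l+1}}W_2(\rho_s(t),\rho_s(t_l))\rd t$ therefore have average at most $C/L$.

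\medskip
\noindent\emph{Step 2: States and adjoints.}
In this step and the next we work on $\cG$. Start from
\[
Z^{l+1}-Z^l=\int_{t_l}^{t_{l+1}}\!\!\int f(Z_s(t;x),\theta)\,\rho_s(\mathrm d\theta,t)\rd t.
\]
Replace in turn $Z_s(t;x)$ by $Z^l$, then $\rho_s(t)$ by $\rho_s(t_l)$, then $\rho_s(t_l)$ by the empirical measure of the $\bar\theta_{l,m}$, and finally $(Z^l,\bar\theta_{l,m})$ by $(z_l,\theta_{l,m})$. The result is $z_{l+1}-z_l$. The same replacements, together with $P_s(t;x)$ by $P^{l+1}$ at the start and $P^{l+1}$ by $p_{l+1}$ at the end, turn $P^l-P^{l+1}$ into $p_l-p_{l+1}$. With $b_l=1/L+\omega_l+\xi_l+D_l$, we obtain
\begin{align*}
|z_{l+1}-Z^{l+1}|&\le(1+C/L)\,|z_l-Z^l|+(C/L)\,b_l,\\
|p_l-P^l|&\le(1+C/L)\,|p_{l+1}-P^{l+1}|+(C/L)\big(b_l+|z_l-Z^l|\big).
\end{align*}
Since $z_0=Z^0$ and $|p_L-P^L|\le C|z_L-Z^L|$, iteration gives
\begin{equation}\label{eq:e}
e(s,x):=\max_l\big(|z_l-Z^l|+|p_l-P^l|\big)\le C\big(1/L+\xi(s,x)+D(s)\big).
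\end{equation}

\medskip
\noindent\emph{Step 3: Weights.}
Comparing \eqref{eq:back} with \eqref{eq:v}, and using $|P^{l+1}-P^l|\le C/L$, we get
\[
\Big|\frac{\mathrm d}{\mathrm ds}(\theta_{l,m}-\bar\theta_{l,m})\Big|\le C\Big(|\theta_{l,m}-\bar\theta_{l,m}|+\int e\rd\zeta_N+\frac1L\Big)+\chi_{l,m}.
\]
Average over $l$ and $m$, insert \eqref{eq:e}, and apply Gr\"onwall's inequality to $D$, with $D(0)=0$. Substituting the result into \eqref{eq:e} yields
\begin{equation}\label{eq:final}
\|e(s,\cdot)\|_{L^2(\mu)}\le\frac CL+CY,\qquad
Y=\|\xi(s,\cdot)\|_{L^2(\mu)}+\int_0^S\Big(\int\xi(\tau,\cdot)\rd\zeta_N+\chi(\tau)\Big)\rd\tau.
\end{equation}

\medskip
\noindent\emph{Step 4: Sampling errors.}
The variable $Y$ involves only the mean-field flow, so we can bound it without conditioning on $\cG$. The functions $Z^l$, $P^l$, $\Phi_s^t$ are deterministic. For fixed $l$ and $s$, the $\bar\theta_{l,m}$ are independent with law $\rho_s(t_l)$, and they are independent of the sample. Thus $\xi_l(s,x)$ is the norm of an average of $M$ independent, centered, bounded vectors. Conditionally on the sample, this remains true at $x=x_n$. Conditionally on $\Theta(0)$, $\chi_{l,m}(s)$ is the norm of such an average of $N$ vectors, and it is zero if $N=\infty$. Hence $\EE\xi_l^2\le C/M$ and $\EE\chi_{l,m}^2\le C/N$, and Jensen's inequality gives
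\[
\EE Y^2\le C(1/M+1/N).
\]
The theorem follows from \eqref{eq:final}, Markov's inequality for $Y^2$, and $\PP(\cG^c)\le4K/M$.\qed

\section{Proofs of the Global Convergence Propositions}

\subsection{Proof of Proposition~\ref{prop:zero}}\label{app:zero}

Write $Z(x)=Z_\rho(t_0;x)$ and $P(x)=P_\rho(t_0;x)$. Integrating $V_\rho(\cdot,t_0)\ge0$ against $\nu\in\mathcal P^2$ gives
\[
\int P(x)\cdot u(Z(x))\rd\zeta(x)\ge0
\]
for $u=\int f(\cdot,\theta)\rd\nu(\theta)$. By universality, the same holds for every continuous $u:\RR^d\to\RR^d$. The map $Z$ is continuous on $B_R$ and injective by uniqueness for \eqref{eq:ZP}, so it is a homeomorphism onto its compact image. By Tietze's theorem we may choose $u$ with $u\circ Z=-P$. Hence $P=0$ $\zeta$-almost everywhere. The adjoint equation is linear, so $P_\rho(1;x)=0$ for $\zeta$-almost every $x$. Since $\nabla g$ vanishes nowhere, $E(\rho)=0$.\qed

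\subsection{Proof of Proposition~\ref{prop:escape}}\label{app:escape}

Suppose that $c$ is a barrier. Put $A=\{h_\infty<c\}$, $\beta=|c|/2$, and $\Phi_s=\Phi_s^{t_0}$. Along a characteristic \eqref{eq:char} we have $|\dot a|\le\bar h$ and $\frac{\mathrm d}{\mathrm ds}h_\infty(w)=-\kappa(a)\nabla h_s\cdot\nabla h_\infty$. By \eqref{eq:hconv} and \eqref{eq:barrier}, there is $S_0$ such that for $s\ge S_0$:
\begin{itemize}
\item[(i)] if $w\in A$, then $\dot a\ge\beta$;
\item[(ii)] if $h_\infty(w)=c$, then $\frac{\mathrm d}{\mathrm ds}h_\infty(w)$ has the sign of $-\kappa(a)$.
\end{itemize}

\noindent\emph{Step 1: The escape region carries no mass.}
Let $U=\{(a,w):\kappa(a)>0,\ w\in A\}$, and consider a characteristic that lies in $U$ at a time $T\ge S_0$. While $w\in A$, the coordinate $a$ increases, so $\kappa(a)\ge\kappa(a(T))>0$. At a first later time with $h_\infty(w)=c$, the derivative of $h_\infty(w)$ would be negative by (ii). This is impossible when $c$ is reached from below. So the characteristic stays in $U$, and $|\theta|\to\infty$ by (i).

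On the other hand, by \eqref{eq:push} and the convergence of $\rho_s(t_0)$ in $W_2$, the integral $\int|\Phi_s(\theta)|^2\rho_\ini(\mathrm d\theta,t_0)$ is bounded in $s$. By Fatou's lemma, $\Phi_T^{-1}(U)$ is a null set for $\rho_\ini(t_0)$. It is also open, so
\begin{equation}\label{eq:miss}
\Phi_T^{-1}(U)\cap\supp\rho_\ini(t_0)=\varnothing\qquad\text{for every }T\ge S_0.
\end{equation}

\noindent\emph{Step 2: Pull back a ray.}
Fix $w_*\in A$ and consider the continuous curve
\[
\gamma(\alpha)=\Phi_T^{-1}(\alpha,w_*),\qquad\alpha\in\RR.
\]
By \eqref{eq:miss}, it avoids the initial support on the interval $I=\{\alpha:\kappa(\alpha)>0\}$. We show that, for large $T$, its $a$-coordinate takes values on $I$ both above $a_+$ and below $a_-$. A piece of the curve then joins $\{a=a_-\}$ to $\{a=a_+\}$, contradicting separation.

The $a$-coordinate of $\gamma(\alpha)$ differs from $\alpha$ by at most $\bar hT$. This settles (H2), where $I=\RR$. Under (H1) we have $I=(0,\infty)$, and the same bound gives values above $a_+$. By continuity, it remains to show that $\gamma(0)$ lies in $\{a<a_-\}$.

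Consider the characteristic that passes through $(0,w_*)$ at time $T$. We claim that $w\in A$ throughout $[S_0,T]$. If not, let $\tau\in[S_0,T)$ be the last time before $T$ at which $h_\infty(w)=c$. Then $w\in A$ on $(\tau,T]$, so $a(\tau)<a(T)=0$ by (i). By (ii), $h_\infty(w)$ has a positive derivative at $\tau$, and so exceeds $c$ just after $\tau$. This contradiction proves the claim. Using (i) on $[S_0,T]$ and $|\dot a|\le\bar h$ on $[0,S_0]$, we conclude that the $a$-coordinate of $\gamma(0)$ satisfies
\[
a(0)\le\bar hS_0-\beta(T-S_0),
\]
which is below $a_-$ for large $T$.\qed

\end{document}
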